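# The Exact Onset of Shrinking in Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing gives robustness certificates for large networks, but it also moves their decision boundaries. Mohapatra et al. (2021) proved that, with $c$ classes in dimension $d$, a decision region inside a ball of radius $R$ shrinks once the noise level $\sigma$ exceeds $R\sqrt{c/(2(d-1))}$. We determine the exact worst-case threshold. For $\log c=o(d)$ it is $(2+o(1))\Phi^{-1}(1-1/c)R/d$, and it remains exact when $R$ is half the diameter or half the mean width. We then show that, just above this threshold, every bounded region with the volume of a ball of radius $R$ retreats in all but an exponentially small fraction of directions, and we find the optimal exponent. For semi-bounded regions we obtain the exact critical aperture and shrinking rate. Finally, every additive noise that offers the Gaussian certificate reduces the volume of every finite-volume region at a noise level of order $R\sqrt{\log c}/d$.

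## 1 INTRODUCTION

**Table 1:** Guide to the results. Here $z=\Phi^{-1}(1-1/c)$, and $\sim$ refers to $d\to\infty$ with $\log c=o(d)$ and $\theta$ fixed.

| question | Mohapatra et al. (2021) | this paper |
|---|---|---|
| a bounded region shrinks | $\sigma>R\sqrt{c/(2(d-1))}$ | exact threshold $\sim 2zR/d$ (Thm. 3) |
| directions in which it retreats | not treated | all but an exponentially small fraction, optimal exponent (Thm. 4) |
| it vanishes | $\sigma>R\sqrt{c/d}$ | exact threshold $\sim R/\sqrt d$ (Thm. 5) |
| a cone of half-aperture $\theta$ shrinks | $\tan\theta<\sqrt{\frac{d-1}{2c\log(c-1)}}$ | exact threshold $\tan\theta\sim\sqrt d/z$ (Thm. 6) |
| shrinking rate of the cone | a lower bound of at most $\frac{\sqrt{d-1}\cot\theta}{2\sqrt c}$ | exact rate $\sim\sqrt d\cot\theta$ (Thm. 6) |
| other smoothing measures | not treated | volume loss at $\sigma=O(R\sqrt{\log c}/d)$ (Thm. 7) |

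Randomized smoothing [Lecuyer et al., 2019; Cohen et al., 2019] replaces a classifier by its most likely output under Gaussian noise. The resulting certificates apply to networks of any size and improve with the noise level. Mohapatra et al. (2021) identified a price for this: bounded and narrow decision regions shrink, so that some classes lose much more accuracy than others.

Their conditions are sufficient ones, and they concern a ball or a cone enclosing the region. This leaves open when shrinking really begins, how much of the region it affects, and whether another noise could avoid it. We address all three questions. For a fixed $c\ge3$, the known thresholds for shrinking and vanishing both have order $R/\sqrt d$. We show that shrinking begins at order $R/d$, long before vanishing.

Section 2 reviews smoothing and earlier work. Section 3 studies the two shapes that turn out to be extremal. Section 4 gives the main results, and Section 5 treats other noises. Table 1 compares our bounds with the earlier ones.

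## 2 BACKGROUND

### 2.1 Randomized Smoothing and Its Certificate

Throughout, $d\ge2$, $c\ge2$, $\sigma>0$, and decision regions are Borel sets. Let $Z\sim\mathcal N(0,I_d)$ have law $\gamma$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. We write $B_R$ for the closed ball of radius $R$ about the origin and $\omega_d$ for the volume of $B_1$. Put
$$z=\Phi^{-1}(1-1/c)\in[0,\sqrt{2\log c}\,].$$

For a base classifier $f:\mathbb R^d\to\{1,\dots,c\}$, the smoothed classifier returns the label $j$ maximizing $\mathbb P[f(x+\sigma Z)=j]$. Its certificate rests on the following property of $\mu=\mathcal N(0,\sigma^2I_d)$ [Cohen et al., 2019; Salman et al., 2019]:
$$\mu(S+y)\ge\Phi\big(\Phi^{-1}(\mu(S))-\|y\|/\sigma\big)\qquad\text{for all Borel }S\text{ and all }y\in\mathbb R^d.\tag{1}$$

### 2.2 Earlier Work on Shrinking

The closest work is Mohapatra et al. (2021), whose formulation we adopt. Súkeník et al. (2022) quote its vanishing bound as a motivation for input-dependent noise. Pal and Sulam (2023) bound the excess risk of binary noise-augmented classifiers using inscribed balls, and point out that the earlier notion of shrinking concerns only an enclosing ball or cone. Gao et al. (2020) study accuracy loss through the set of realizable hypotheses. We know of no improvement of the thresholds in the middle column of Table 1.

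Several of our tools come from elsewhere.

- Gaussian convolution followed by thresholding at $1/2$ approximates mean curvature flow [Merriman et al., 1994]. This suggests the term $(d-1)\sigma/\rho$ in Theorem 1.
- Theorem 1 amounts to estimates for noncentral chi-squared quantiles. Estimates of this kind are classical [Robert, 1990], and we prove the forms we need.
- Combining rotation averages with a Brunn–Minkowski inequality is an established route to mean-width bounds [Salani, 2011].
- Differentiating such an inequality gives Minkowski's first inequality. See Huang et al. (2021) for the Gaussian setting.
- Theorem 4 uses the integral maximum principle for the heat equation [Aronson, 1968; Grigor'yan, 1994]. Integrating over exponential tilts of a set was suggested by Klartag (2006).
- Theorem 7 is akin to the volume arguments of Hardt and Talwar (2010) in differential privacy.

## 3 TWO MOTIVATING EXAMPLES

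Let $\mathcal D$ be the decision region of class 1. Define
$$u_{\mathcal D}(x)=\mathbb P[x+\sigma Z\in\mathcal D],\qquad \mathcal D_\sigma=\{x:u_{\mathcal D}(x)\ge1/c\},\qquad h_{\mathcal D}(v)=\sup_{x\in\mathcal D}v^Tx .$$
Every point that the smoothed classifier assigns to class 1 lies in $\mathcal D_\sigma$. For a unit vector $v$, we call $h_{\mathcal D}(v)-h_{\mathcal D_\sigma}(v)$ the *retreat* in direction $v$. It is $+\infty$ if $\mathcal D_\sigma$ is empty. Sets of directions are measured by the uniform probability on the unit sphere.

### 3.1 A Ball

Define $q>0$ and $\lambda=\lambda_{d,c}\ge0$ by
$$\mathbb P\big[\|Z\|^2\le q\big]=\frac1c,\qquad \mathbb P\Big[\frac{2Z_1}{\|Z\|^2}\ge\lambda\Big]=\frac1c .$$

**Theorem 1.** *For $\sigma\le R/\sqrt q$, the set $(B_R)_\sigma$ is a ball $B_\rho$, with $\rho=\rho(R,\sigma)$. For larger $\sigma$ it is empty, and we put $\rho=-\infty$. Moreover:*

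*(a) $\rho<R$ if and only if $\sigma>\lambda R$, and $\rho>R$ if and only if $\sigma<\lambda R$.*

*(b) For $\sigma<R/\sqrt q$ we have $-\partial_\sigma\rho\ge(d-1)\sigma/\rho-z$. For $\sigma\le R/\sqrt q$,*
$$R^2-d\sigma^2\le\rho^2\le(R+z\sigma)^2-(d-1)\sigma^2 .$$

*(c) $\lambda\ge 2z/d$. If $z^2<d-1$, then also $\lambda\le 2z/(d-1-z^2)$.*

Two effects compete. A class may win with only a $1/c$ share of the vote, which moves the boundary outward by about $z\sigma$. Curvature moves it inward by about $d\sigma^2/(2R)$. They balance at $\sigma\approx2zR/d$.

### 3.2 A Spherical Cap

A small region can have a piece of boundary much flatter than its enclosing sphere. That piece keeps advancing beyond the threshold for the ball.

**Theorem 2.** *Fix $\tau>1$ and $\eta>0$. Let $c=c(d)\ge3$ satisfy $\log c=o(d)$, and let $\sigma=\tau\lambda R$. For all large $d$, some solid spherical cap contained in a ball of radius $R$ has negative retreat on a set of directions of measure at least $(\tau+\eta)^{-d}$.*

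So we cannot expect retreat in every direction at this scale. We will see that no region does better than the cap, to exponential order.

## 4 SHARP CHARACTERIZATION OF SHRINKING

**Problem Reductions.** The set $\mathcal D_\sigma$ overestimates the region where class 1 is predicted, so upper bounds on it apply to the smoothed classifier. In the worst case this loses nothing. By Lemma 2, the other classes can be arranged so that class 1 wins on any given compact subset of $\{u_{\mathcal D}>1/c\}$. Our examples therefore show optimality for the actual prediction rule too.

**Problem Formulation.** Given the size of a region, we ask for the smallest noise level beyond which every region of that size shrinks. Proofs are in the supplementary materials.

### 4.1 Bounded Decision Region

In this subsection $\mathcal D$ is bounded and has positive volume. It need not be convex or connected.

**Definition 1 (Sizes of a Region).** The *circumradius* $\operatorname{rad}(\mathcal D)$ is the radius of the smallest enclosing ball. The *half-diameter* is $\operatorname{hd}(\mathcal D)=\frac12\sup_{x,y\in\mathcal D}\|x-y\|$. The *mean half-width* $\operatorname{mw}(\mathcal D)$ is the average of $h_{\mathcal D}$ over the unit sphere. The *volume radius* is $\operatorname{vrad}(\mathcal D)=(\operatorname{vol}(\mathcal D)/\omega_d)^{1/d}$. The empty set has size $-\infty$.

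All four sizes equal $R$ for $B_R$. In general $\operatorname{vrad}\le\operatorname{mw}\le\operatorname{hd}\le\operatorname{rad}$, the first inequality being Urysohn's [Schneider, 2014]. Shrinking in the sense of Mohapatra et al. (2021) means that $\operatorname{rad}$ decreases.

**Theorem 3 (Exact Shrinking Threshold).** *Let $m$ be any of $\operatorname{rad},\operatorname{hd},\operatorname{mw}$, and let $R=m(\mathcal D)$. Then*
$$m(\mathcal D_\sigma)\le\rho(R,\sigma),$$
*with equality for balls. In particular, $m(\mathcal D_\sigma)<m(\mathcal D)$ whenever $\sigma>\lambda_{d,c}R$. If $z^2<d-1$, it suffices that*
$$\sigma>\frac{2zR}{d-1-z^2}.$$
*Conversely, if $\sigma<\lambda_{d,c}R$, there is a $c$-class base classifier with $\mathcal D=B_R$ whose smoothed classifier predicts class 1, without ties, on a strictly larger ball.*

For $c=2$ the threshold is zero. For $c\ge3$ and $\log c=o(d)$, it is smaller than the earlier bound by a factor of order $\sqrt{cd/\log c}$. Table 2 gives values.

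A decrease in one of these sizes could be due to a few protruding parts of the region. The next theorem shows that the retreat occurs in nearly all directions. It uses only the volume radius, the smallest of the four sizes.

**Theorem 4 (Retreat in Almost Every Direction).** *Let $c\ge3$, $\delta\ge0$ and $\operatorname{vrad}(\mathcal D)\le R$. Let $\alpha_\delta(\mathcal D)$ be the measure of the set of directions in which the retreat is at most $\delta$. Put $L=\log(12cd)$ and $\epsilon=2\sqrt{L/d}+2L/d$. Then*
$$\alpha_\delta(\mathcal D)\le\left(e^{\epsilon}\,\frac{2R(\delta+z\sigma)}{d\sigma^2}\right)^{d},\qquad\text{and hence}\qquad \alpha_0(\mathcal D)\le\left(e^\epsilon\,\frac{\lambda R}{\sigma}\right)^d .$$
*If $\log c=o(d)$ and $\sigma=\tau\lambda R$ with $\tau>0$ fixed, then*
$$\lim_{d\to\infty}\ \sup_{\operatorname{vrad}(\mathcal D)\le R}\alpha_0(\mathcal D)^{1/d}=\min\{1,1/\tau\}.$$

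Thus a ball advances in every direction just below $\lambda R$, while just above it every bounded region of the same volume retreats in almost every direction. When $\lambda R\ll\sigma\ll R/\sqrt d$, the retreat is at least $(1-o(1))d\sigma^2/(2R)$ in almost every direction. The ball matches this, by Theorem 1(b).

**Theorem 5 (Vanishing Threshold).** *If $\operatorname{vrad}(\mathcal D)=R$ and $\sigma>R/\sqrt q$, then $\mathcal D_\sigma$ is empty. The threshold is exact for balls, and $d-2\sqrt{d\log c}\le q\le d$.*

This last result is elementary. The exact probability at the center of a ball already appears in the proof of Mohapatra et al. (2021), and their factor $\sqrt c$ comes from its subsequent estimation.

### 4.2 Semi-bounded Decision Region

Fix a unit vector $v$, an angle $\theta\in(0,\pi/2)$, and a nonempty region with $h_{\mathcal D}(v)<\infty$. Write $x^\perp=x-(v^Tx)v$. The cone with axis $-v$ and half-aperture $\theta$ is
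$$\mathcal C=\{x:v^Tx+\cot\theta\,\|x^\perp\|\le0\}.$$
The earlier theorem assumes $\mathcal D\subseteq y+\mathcal C$, and its bound depends on the gap $v^Ty-h_{\mathcal D}(v)$ between the apex and the region. We need only an averaged gap.

**Definition 2 (Mean Apex Gap).** With $\nu$ uniform on the unit sphere of $v^\perp$, let
$$g=\mathbb E\,h_{\mathcal D}(v+\nu\cot\theta)-h_{\mathcal D}(v).$$

Jensen's inequality gives $g\ge0$. If $\mathcal D\subseteq y+\mathcal C$, then $h_{\mathcal D}(v+\nu\cot\theta)\le(v+\nu\cot\theta)^Ty$, so $g\le v^Ty-h_{\mathcal D}(v)$.

Let $N=v^TZ$ and $\chi=\|Z^\perp\|$. For $a\ge0$, let $\kappa(a)$ be the $1/c$-quantile of $N+(\chi\cot\theta-a)_+$.

**Theorem 6 (Exact Aperture and Rate).** *If $g<\infty$, then*
$$h_{\mathcal D}(v)-h_{\mathcal D_\sigma}(v)\ \ge\ \sigma\kappa(g/\sigma)\ \ge\ \sigma\kappa(0)-g .$$
*The first inequality is an equality for the truncated cone $(gv+\mathcal C)\cap\{v^Tx\le0\}$, whose mean apex gap is $g$. Moreover, $\kappa(0)>0$ if and only if*
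$$t_*\tan\theta<\sqrt{d-1},\tag{2}$$
*where $t_*$ is the $(1-1/c)$-quantile of Student's distribution with $d-1$ degrees of freedom. Finally,*
$$\frac{\sqrt{d-2}\cos\theta-\sqrt{2\log c}}{\sin\theta}\le\kappa(0)\le\sqrt{d-1}\cot\theta .$$

Under (2), the region shrinks along $v$ for all $\sigma>g/\kappa(0)$, and $\kappa(0)$ is the exact shrinking rate of $\mathcal C$. If (2) fails, then $\mathcal C$ has nonpositive retreat for every $\sigma$.

**Table 2:** The earlier conditions and ours, evaluated at standard problem sizes.

| | $d$ | $c$ | earlier bound on $\sigma/R$ | $\lambda_{d,c}$ is at most | earlier bound on $\theta$ | critical $\theta$ |
|---|---|---|---|---|---|---|
| MNIST | 784 | 10 | 0.080 | 0.0033 | $76.7^\circ$ | $87.4^\circ$ |
| CIFAR10 | 3072 | 10 | 0.040 | 0.00084 | $83.2^\circ$ | $88.7^\circ$ |
| ImageNet | 196608 | 1000 | 0.050 | 0.000032 | $75.2^\circ$ | $89.6^\circ$ |

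### 4.3 Remarks on Certified Radii

The one-versus-all certificate gives class 1 a radius of at least $r>0$ only on $S_r=\{u_{\mathcal D}\ge\Phi(r/\sigma)\}$. By (1), $S_r+B_r\subseteq\{u_{\mathcal D}\ge1/2\}$. Apply Theorems 3 and 1(b) at level $1/2$. If $\mathcal D$ is bounded and $S_r$ is nonempty, we obtain
$$\operatorname{mw}(S_r)+r\le\sqrt{\operatorname{mw}(\mathcal D)^2-(d-1)\sigma^2},$$
whatever the number of classes. The certified radius and the size of the certified set thus share a budget that decreases with $\sigma$.

## 5 EFFICACY OF OTHER SMOOTHING MEASURES

One might hope to keep the certificate and postpone shrinking by choosing a different noise. For a probability measure $\mu$ on $\mathbb R^d$, put $\mathcal D_\mu=\{x:\mu(\mathcal D-x)\ge1/c\}$.

**Theorem 7.** *Let $\mu$ be any probability measure satisfying (1). Let $\mathcal D$ be any region, possibly unbounded, with $R=\operatorname{vrad}(\mathcal D)\in(0,\infty)$. If $\mathcal D_\mu$ is nonempty, then*
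$$\int_0^\infty\big(\operatorname{vrad}(\mathcal D_\mu)+\sigma t\big)^d\phi(z+t)\,dt\le R^d.\tag{3}$$
*Consequently, fix $\eta>0$ and let $\log c=o(d)$. For all large $d$, uniformly in $\mu$ and $\mathcal D$, we have $\operatorname{vol}(\mathcal D_\mu)<\operatorname{vol}(\mathcal D)$ whenever*
$$\sigma\ge(1+\eta)\frac{s_cR}{d},\qquad s_c=z+\sqrt{z^2+2\log\tfrac{c}{c-1}}.$$

By Theorem 1, $s_c$ cannot be replaced by a number below $2z$, even for Gaussian noise. The ratio $s_c/(2z)$ tends to $1$ as $c\to\infty$. It is below $1.04$ for $c=10$ and below $1.0001$ for $c=1000$. We do not determine the best constant for volume loss at fixed $c$.

## 6 CONCLUSION

We have determined when Gaussian smoothing forces a bounded or semi-bounded decision region to shrink. For bounded regions and $c\ge3$, this happens at $\sigma\approx2zR/d$, and it happens in almost all directions at once. Every additive noise with the same certificate causes volume loss at the same order of $\sigma$. These results hold for any base classifier, however it was trained. They compare the smoothed region with that classifier's own region, so the effect on accuracy still depends on where the data lie.

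# Supplementary Materials

## A Standard Facts

By (1), $u_{\mathcal D}$ is $1/\sigma$-Lipschitz, and so is $\Phi^{-1}\circ u_{\mathcal D}$ when it is finite. We also use the following published results.

**(F1)** For nonempty convex sets $A,B$ and $t\in(0,1)$,
$$\Psi\big(\gamma((1-t)A+tB)\big)\ge(1-t)\Psi(\gamma(A))+t\Psi(\gamma(B)),$$
both for $\Psi=\log$ [Prékopa, 1971] and for $\Psi=\Phi^{-1}$ [Ehrhard, 1983].

**(F2)** If $W$ is an $\ell$-Lipschitz function of $Z$, then $\operatorname{Var}W\le\ell^2$ and $\mathbb P[W\le\mathbb EW-\ell s]\le e^{-s^2/2}$ for $s\ge0$ [Boucheron et al., 2013]. If the function is also convex, then $\mathbb P[W\le\mathbb EW]\ge1/2$ [Kwapień, 1994].

**(F3)** For $L>0$, $\mathbb P[\|Z\|^2\le d-2\sqrt{dL}]\le e^{-L}$ [Laurent and Massart, 2000].

**(F4)** (Hadwiger.) For a convex body $K$ and $\eta>0$, there are rotations $O_1,\dots,O_n$ with $\frac1n\sum_iO_iK\subseteq B_{\operatorname{mw}(K)+\eta}$ [Schneider, 2014].

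**(F5)** (Brunn–Minkowski.) For a nonempty Borel set $A$ and $r>0$, the open $r$-neighborhood of $A$ has volume radius at least $\operatorname{vrad}(A)+r$ [Schneider, 2014].

## B Proofs for "TWO MOTIVATING EXAMPLES"

### B.1 Proofs for Sec 3.1

**Proof of Theorem 1.** By rotation invariance, $u_{B_R}(x)=U(\|x\|)$. Conditioning on the component of $Z$ orthogonal to $x$ gives
$$U(r)=\mathbb E\Big[\Phi\Big(\frac{\ell-r}{\sigma}\Big)-\Phi\Big(\frac{-\ell-r}{\sigma}\Big)\Big],\qquad \ell=\Big(R^2-\sigma^2\sum_{i\ge2}Z_i^2\Big)_+^{1/2}.$$
Hence $U'(r)=\sigma^{-1}\mathbb E[\phi((\ell+r)/\sigma)-\phi((\ell-r)/\sigma)]<0$ for $r>0$. Also $U(0)=\mathbb P[\|Z\|^2\le R^2/\sigma^2]$ and $U(\infty)=0$. This proves the description of $(B_R)_\sigma$.

(a) Expanding $\|-Re_1+\sigma Z\|^2\le R^2$ gives
$$U(R)=H(\sigma/R),\qquad H(s):=\mathbb P\big[2Z_1/\|Z\|^2\ge s\big].$$
On $[0,\infty)$, the function $H$ decreases continuously and strictly from $1/2$ to $0$, and $H(\lambda)=1/c$. This proves (a).

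(b) By the implicit function theorem, $\rho$ is smooth and positive on $0<\sigma<R/\sqrt q$. As $\sigma\to0$, $U(r)$ tends to $1$ for $r<R$ and to $0$ for $r>R$, so $\rho\to R$.

Put $\psi=-\Phi^{-1}(u_{B_R})$. It is convex in $x$ by (F1), and $1/\sigma$-Lipschitz. The heat equation $\partial_\sigma u=\sigma\Delta u$ becomes
$$\partial_\sigma\psi=\sigma\Big(\psi_{rr}+\frac{d-1}{r}\psi_r-\psi\psi_r^2\Big).$$
At $r=\rho$ we have $\psi=z\ge0$, $\psi_{rr}\ge0$ and $0<\psi_r\le1/\sigma$. Therefore
$$-\partial_\sigma\rho=\frac{\partial_\sigma\psi}{\psi_r}\ge\frac{(d-1)\sigma}{\rho}-z .$$
In particular $\rho\le R+z\sigma$, and so $\partial_\sigma(\rho^2)\le2z(R+z\sigma)-2(d-1)\sigma$. Integrating gives the upper bound on $\rho^2$. At $\sigma=R/\sqrt q$ we have $\rho=0$, and the bound is nonnegative by continuity.

For the lower bound, suppose $r^2=R^2-d\sigma^2\ge0$. Then $\mathbb E\|re_1+\sigma Z\|\le R$, so $U(r)\ge1/2\ge1/c$ by (F2).

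(c) If $c=2$, then $\lambda=z=0$. Let $c\ge3$, so that $\lambda>0$. At $\sigma=\lambda R$ we have $\rho=R$, and (b) gives $(d-1-z^2)\lambda\le2z$.

For the lower bound, write $Z=\sqrt d\,e^Y\Theta$, with $\Theta$ uniform on the sphere and independent of $Y$. The density $k$ of $Y$ is proportional to $\exp(dy-de^{2y}/2)$. Thus
$$k(y)/k(-y)=e^{d(2y-\sinh2y)}\le1\qquad(y\ge0).$$
It follows that $\mathbb P[Y\ge a]\le\mathbb P[-Y\ge a]$, by integration for $a\ge0$ and by taking complements for $a<0$. Conditioning on $\Theta$, we get for $s>0$
$$H(s)=\mathbb P\big[2\Theta_1e^{-Y}\ge s\sqrt d\big]\ge\mathbb P\big[2\Theta_1e^{Y}\ge s\sqrt d\big]=\Phi(-ds/2).\tag{4}$$
Taking $s=\lambda$ gives $d\lambda/2\ge z$. ∎

### B.2 Proofs for Sec 3.2

The following tail comparison is also used by Mohapatra et al. (2021).

**Lemma 1.** *For $0\le a\le b$, $\Phi(-b)\le e^{-(b^2-a^2)/2}\Phi(-a)$.*

*Proof.* For $t\ge a$ we have $\phi(t+b-a)\le e^{-(b^2-a^2)/2}\phi(t)$. Integrate over $t\ge a$. ∎

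Note also that $z^2>0.185$ whenever $c\ge3$.

**Proof of Theorem 2.** Fix $\tau'\in(\tau,\tau+\eta)$ and $0<\beta'<\beta<\pi/2$ with $\sin\beta=1/\tau'$ and $\sin\beta'>1/(\tau+\eta)$. Put $R_0=\tau'R$ and
$$\mathcal D=B_{R_0}\cap\{x_1\ge R_0\cos\beta\}.$$
This cap lies in the ball with center $R_0\cos\beta\,e_1$ and radius $R_0\sin\beta=R$.

Since $z^2=o(d)$, Theorem 1(c) gives $d\lambda/2=(1+o(1))z$. So there is a fixed $k\in(0,1)$ with $d\sigma/(2R_0)\le kz$ for large $d$. Let $v$ be a unit vector with $v_1\ge\cos\beta'$. By (4) and a union bound,
$$u_{\mathcal D}(R_0v)\ge\Phi(-kz)-\Phi(-y),\qquad y=\frac{R_0(\cos\beta'-\cos\beta)}{\sigma}\ge\frac{d(\cos\beta'-\cos\beta)}{2z}.$$
Lemma 1 gives $\Phi(-kz)\ge e^{0.09(1-k^2)}/c$. Since $y/z\to\infty$, it also gives $\Phi(-y)=o(1/c)$. Hence, for large $d$, $u_{\mathcal D}(R_0v)>1/c$ for all these $v$. By continuity, $h_{\mathcal D_\sigma}(v)>R_0\ge h_{\mathcal D}(v)$.

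These directions have measure $\int_0^{\beta'}\sin^{d-2}t\,dt\big/\int_0^\pi\sin^{d-2}t\,dt$. The $d$-th root of this number tends to $\sin\beta'>1/(\tau+\eta)$. ∎

## C Proofs for "SHARP CHARACTERIZATION OF SHRINKING"

### C.1 Proofs for Sec 4.1

**Lemma 2.** *Let $S$ be a compact subset of $\{u_{\mathcal D}>1/c\}$. There is a $c$-class base classifier with class 1 region $\mathcal D$ whose smoothed classifier predicts class 1 on $S$, without ties.*

*Proof.* Give $y\notin\mathcal D$ the label $2+(\lfloor ny_1\rfloor\bmod(c-1))$. As $n\to\infty$, the indicator of each residue class of slabs converges weak-$*$ in $L^\infty$ to $1/(c-1)$. So the smoothed probability of each label $j\ge2$ converges pointwise to $(1-u_{\mathcal D})/(c-1)$, which is less than $1/c$ on $S$. These probabilities are all $1/\sigma$-Lipschitz, so the convergence is uniform on $S$. Take $n$ large. ∎

**Lemma 3.** *Let $K$ be the closed convex hull of $\mathcal D$, and let $O_1,\dots,O_n$ be orthogonal maps. If $\frac1n\sum_iO_iK\subseteq B_R$, then $\frac1n\sum_iO_i\mathcal D_\sigma\subseteq(B_R)_\sigma$.*

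*Proof.* Let $x_i\in\mathcal D_\sigma$ and $x=\frac1n\sum_iO_ix_i$. Each convex set $O_i(K-x_i)/\sigma$ has Gaussian measure at least $1/c$. By (F1) and induction, so does their Minkowski average. This average is contained in $(B_R-x)/\sigma$. ∎

**Proof of Theorem 3.** We may assume $\mathcal D_\sigma\ne\emptyset$. This set is compact, because $u_{\mathcal D}$ is continuous and vanishes at infinity.

For $m=\operatorname{rad}$, translate so that $\mathcal D\subseteq B_R$. Then $\mathcal D_\sigma\subseteq(B_R)_\sigma$.

For $m=\operatorname{hd}$, we have $\frac12(K-K)\subseteq B_R$. Lemma 3 gives $\frac12(\mathcal D_\sigma-\mathcal D_\sigma)\subseteq(B_R)_\sigma$, which is the claim.

For $m=\operatorname{mw}$, fix $\eta>0$ and take the rotations in (F4). Lemma 3 gives $\frac1n\sum_iO_i\mathcal D_\sigma\subseteq(B_{R+\eta})_\sigma$. Support functions add under Minkowski sums, so the left side has mean half-width $r=\operatorname{mw}(\mathcal D_\sigma)$. The right side is a centered ball, whose radius is therefore at least $r$. Thus
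$$\mathbb P\big[\|re_1+\sigma Z\|\le R+\eta\big]\ge1/c .$$
Letting $\eta\downarrow0$ gives $r\le\rho(R,\sigma)$.

The shrinking conditions now follow from Theorem 1(a) and (c). For the converse, $\sigma<\lambda R$ gives $\rho>R$. Apply Lemma 2 to $\mathcal D=B_R$ and $S=B_{R'}$ with $R<R'<\rho$. ∎

For Theorem 4, we show that each direction of small retreat forces a normalized Laplace transform of $\mathcal D$ to be large along a ray. The next lemma bounds the $L^2$ norm of that transform by the volume.

**Lemma 4.** *For a bounded nonempty Borel set $\mathcal D$, let $\Lambda(\xi)=\int_{\mathcal D}e^{\xi^Ty-h_{\mathcal D}(\xi)}dy$. Then*
$$\int_{\mathbb R^d}\Lambda(\xi)^2d\xi\le(2\pi)^d\operatorname{vol}(\mathcal D).$$

*Proof.* Let $V_t(x)=\mathbb P[x+\sqrt tZ\in\mathcal D]$, so that $\partial_tV_t=\frac12\Delta V_t$. We first recall the proof of the integral maximum principle,
$$\int V_t(x)^2e^{\operatorname{dist}(x,\mathcal D)^2/t}dx\le\operatorname{vol}(\mathcal D).\tag{5}$$
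For $n\ge1$, put $\zeta=\min\{\operatorname{dist}(x,\mathcal D),n\}^2/(t+1/n)$. This function is bounded and Lipschitz, and $\partial_t\zeta+\frac14\|\nabla\zeta\|^2\le0$ almost everywhere. The function $V_t$ and its derivatives have Gaussian decay, so integration by parts gives
$$\frac{d}{dt}\int V_t^2e^\zeta=\int\Big(-\big\|\nabla V_t+\tfrac12V_t\nabla\zeta\big\|^2+V_t^2\big(\partial_t\zeta+\tfrac14\|\nabla\zeta\|^2\big)\Big)e^\zeta\le0 .$$
As $t\to0$, $V_t\to\mathbf 1_{\mathcal D}$ in $L^2$, and $\zeta=0$ on $\mathcal D$. Hence $\int V_t^2e^\zeta\le\operatorname{vol}(\mathcal D)$. Monotone convergence in $n$ proves (5).

Now let $\mathcal D\subseteq B_M$. Expanding $\|t\xi-y\|^2$ gives
$$\frac{\operatorname{dist}(t\xi,\mathcal D)^2}{2t}\ge\frac{t\|\xi\|^2}{2}-h_{\mathcal D}(\xi),\qquad V_t(t\xi)\ge\frac{e^{-t\|\xi\|^2/2-M^2/(2t)}}{(2\pi t)^{d/2}}\int_{\mathcal D}e^{\xi^Ty}dy .$$
Substituting $x=t\xi$ in (5) yields $(2\pi)^{-d}e^{-M^2/t}\int\Lambda^2\le\operatorname{vol}(\mathcal D)$. Let $t\to\infty$. ∎

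**Proof of Theorem 4.** We may assume $\mathcal D_\sigma\neq\emptyset$. The directions with retreat at most $\delta$ then form a closed set. Let $v$ be one of them. By compactness, there is $x\in\mathcal D_\sigma$ with $v^Tx\ge h_{\mathcal D}(v)-\delta$.

Put $z'=z(1+1/d)$. By Lemma 1, the inequality $1-e^{-s}\ge s/(1+s)$, and $d\ge2$,
$$\frac1c-\Phi(-z')\ge\frac{1-e^{-0.185/d}}{c}\ge\frac1{6cd}=2e^{-L}.$$
Together with (F3), this shows that the event
$$E=\{x+\sigma Z\in\mathcal D\}\cap\{v^TZ\ge-z'\}\cap\{\|Z\|^2\ge d-2\sqrt{dL}\}$$
has probability at least $e^{-L}$.

Write Lebesgue measure in terms of the law of $x+\sigma Z$, and restrict to $E$. For every $s>0$,
$$\begin{aligned}\Lambda(sv)&=(2\pi)^{d/2}\sigma^d\,\mathbb E\Big[\mathbf 1_{\mathcal D}(x+\sigma Z)\,e^{\|Z\|^2/2}\,e^{s(v^T(x+\sigma Z)-h_{\mathcal D}(v))}\Big]\\&\ge(2\pi)^{d/2}\sigma^d\,e^{d/2-\sqrt{dL}-L}\,e^{-s(\delta+z'\sigma)} .\end{aligned}$$
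These directions have surface area $\alpha_\delta\,d\,\omega_d$. Squaring, integrating in polar coordinates, and applying Lemma 4, we obtain
$$\omega_dR^d\ge\alpha_\delta\,d\,\omega_d\,\sigma^{2d}e^{d-\epsilon d}\int_0^\infty s^{d-1}e^{-2s(\delta+z'\sigma)}ds=\alpha_\delta\,\omega_d\,\frac{d!\,e^{d-\epsilon d}\sigma^{2d}}{2^d(\delta+z'\sigma)^d}.$$
Since $d!\,e^d\ge e\,d^d$ and $(\delta+z'\sigma)^d\le e\,(\delta+z\sigma)^d$, the first bound follows. The second follows from $2z/d\le\lambda$.

For the limit, note that $\epsilon\to0$, so the upper limit is at most $\min\{1,1/\tau\}$. If $\tau\le1$, then $\alpha_0(B_R)=1$ by Theorem 1(a). If $\tau>1$, Theorem 2 shows that the lower limit is at least $1/(\tau+\eta)$ for every $\eta>0$. ∎

**Proof of Theorem 5.** The Gaussian density is radially decreasing, so a centered ball has the largest Gaussian measure among sets of its volume. Hence $u_{\mathcal D}(x)\le\mathbb P[\|Z\|^2\le R^2/\sigma^2]$ for all $x$, with equality at the center of a ball. This probability is below $1/c$ exactly when $\sigma>R/\sqrt q$. The lower bound on $q$ is (F3). The upper bound follows from (F2) and $\mathbb E\|Z\|\le\sqrt d$. ∎

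### C.2 Proofs for Sec 4.2

For real $a,b$, let $M_{a,b}=\{y:v^Ty\le b,\ v^Ty+\cot\theta\,\|y^\perp\|\le a\}$. Its Gaussian measure is
$$F(a,b)=\mathbb E\,\Phi\big(\min\{b,a-\chi\cot\theta\}\big)>0 .$$
The function $F(\cdot,b)$ is Lipschitz. It is differentiable everywhere by dominated convergence, since $\chi$ has no atoms.

**Lemma 5.** *Let $K$ be a nonempty closed convex set, and put $G(\nu)=h_K(v+\nu\cot\theta)$. If $b=h_K(v)$ and $a=\mathbb EG(\nu)$ are finite, then $\gamma(K)\le F(a,b)$.*

*Proof.* The function $G$ is lower semicontinuous and bounded below, and it has finite mean, so it is integrable. Assume $\gamma(K)>0$, and let $t\in(0,1)$. Every $y\in(1-t)M_{a,b}+tK$ satisfies
$$v^Ty\le b,\qquad (v+\nu\cot\theta)^Ty\le a+t(G(\nu)-a)\quad\text{for all unit }\nu\perp v .$$
Choose $\nu=y^\perp/\|y^\perp\|$. The direction $Z^\perp/\|Z^\perp\|$ is uniform and independent of $(N,\chi)$. Therefore (F1) gives
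$$F(a,b)^{1-t}\gamma(K)^t\le\gamma\big((1-t)M_{a,b}+tK\big)\le\mathbb E\,F\big(a+t(G(\nu)-a),b\big).$$
By dominated convergence, the right side equals
$$F(a,b)+t\,\partial_aF(a,b)\,\mathbb E[G(\nu)-a]+o(t)=F(a,b)+o(t).$$
Comparing derivatives at $t=0$ gives $\log(\gamma(K)/F(a,b))\le0$. ∎

**Proof of Theorem 6.** Let $x\in\mathcal D_\sigma$, and apply Lemma 5 to the closed convex hull of $(\mathcal D-x)/\sigma$. Here $b=(h_{\mathcal D}(v)-v^Tx)/\sigma$. Since $\mathbb E\nu=0$, we have $a=b+g/\sigma$. Thus
$$\frac1c\le u_{\mathcal D}(x)\le F(b+g/\sigma,b)=\mathbb P\big[N+(\chi\cot\theta-g/\sigma)_+\le b\big].$$
So $b\ge\kappa(g/\sigma)$, which proves the first inequality. The second follows from $(\chi\cot\theta-g/\sigma)_+\ge\chi\cot\theta-g/\sigma$.

The truncated cone is $T=M_{g,0}$. It has $h_T(v)=0$ and $h_T(v+\nu\cot\theta)=g$, the latter attained at $g\tan\theta\,\nu$. So its mean apex gap is $g$. Also $u_T(-\sigma bv)=F(b+g/\sigma,b)$, which equals $1/c$ at $b=\kappa(g/\sigma)$. This proves equality.

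Next, $\kappa(0)>0$ if and only if $\mathbb P[N+\chi\cot\theta\le0]<1/c$. The variable $-N\sqrt{d-1}/\chi$ has Student's distribution with $d-1$ degrees of freedom, so this condition is (2).

Finally, $W=N+\chi\cot\theta$ is a convex and $(1/\sin\theta)$-Lipschitz function of $Z$. By (F2),
$$\mathbb EW-\frac{\sqrt{2\log c}}{\sin\theta}\le\kappa(0)\le\mathbb EW=\cot\theta\;\mathbb E\chi .$$
Since $\mathbb E\chi^2=d-1$ and $\operatorname{Var}\chi\le1$, we have $\sqrt{d-2}\le\mathbb E\chi\le\sqrt{d-1}$. ∎

## D Proofs for "EFFICACY OF OTHER SMOOTHING MEASURES"

**Proof of Theorem 7.** Let $u(x)=\mu(\mathcal D-x)$. Fubini's theorem gives $\int u=\omega_dR^d$. Applying (1) with $S=\mathcal D-x'$ for each $x'\in\mathcal D_\mu$, we get
$$u(x)\ge\Phi\Big(-z-\frac{\operatorname{dist}(x,\mathcal D_\mu)}{\sigma}\Big)=\int_0^\infty\mathbf 1\{\operatorname{dist}(x,\mathcal D_\mu)<\sigma t\}\,\phi(z+t)\,dt .$$
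Integrating over $x$ and applying (F5) proves (3).

Now put $s=(1+\eta)s_c$. Suppose that $\sigma\ge sR/d$ and $\operatorname{vrad}(\mathcal D_\mu)\ge R$. Use (3) and the inequality $\log(1+x)\ge x-x^2/2$ for $x\ge0$. With $a=\sqrt{1+s^2/d}$ and $b=(s-z)/a$, this gives
$$1\ge\int_0^\infty e^{st-s^2t^2/(2d)}\phi(z+t)\,dt=\frac1a\,e^{(b^2-z^2)/2}\,\Phi(b).\tag{6}$$

Let $y=s_c-z$. Then $y\ge z$, $y^2>0.185$, and $e^{(y^2-z^2)/2}\Phi(z)=1$. Because $s^2=O(\log c)=o(d)$, we have $a\to1$. Because $s-z\ge(1+\eta)y$, we then have $b\ge(1+\eta/2)y$ for large $d$. Hence $\Phi(b)\ge\Phi(z)$ and $b^2\ge(1+\eta)y^2$.

The right side of (6) is therefore at least $a^{-1}e^{0.09\eta}$, which exceeds $1$ for large $d$. This is a contradiction. The required size of $d$ depends only on $\eta$ and the sequence $c(d)$. ∎
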